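# The Complexity of Collective Matrix Completion at Minimum Joint Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of jointly factorizing a collection of matrices with as few latent dimensions as possible, or equivalently of filling in its missing views at minimum rank. The data sources are fixed, together with a partial order recording which sources are available only when others are. Sizes and ranks are arbitrary. We determine exactly which orders make the problem tractable, assuming NP ≠ RP. If the order has finite representation type, a randomized polynomial time algorithm finds a minimum rank completion and every missing entry that the minimum rank identifies. For every other order the problem is NP-hard. For wild orders it is also ∃ℝ-complete and NP-hard to approximate within some constant factor. For studies with $k$ modalities, the $j$-th measured in $p_j$ waves with dropout, we obtain a full trichotomy: the problem is exactly solvable, NP-hard with an approximation scheme, or hard to approximate, according as $\sum_j p_j/(p_j+1)$ is below, equal to, or above $2$. With no order constraints, these cases are at most three, exactly four, and at least five sources.

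## 1 Introduction

Data on a population often comes from a few sources, each covering only part of it. Users are active in some product domains and absent from others. Patients undergo some kinds of examination and drop out of each at different times. The result is a collection of matrices, or *views*, some of which are missing altogether. Collective matrix factorization [1] predicts the missing views by giving each entity one latent vector that is shared across the collection.

Gunasekar, Yamada, Yin and Chang [2] define the *collective-matrix rank* as the least dimension of such a factorization. They regard its minimization as intractable and analyze a convex surrogate, building on [3]. The surrogate can mispredict a missing view even when all the others are known. On the partial matrix $\left[\begin{smallmatrix}1&2\\2&?\end{smallmatrix}\right]$ it predicts $1$, whereas the rank one completion has $4$. It is therefore important to know when the rank itself can be minimized.

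The hardness of ordinary matrix completion does not answer this question, for two reasons. (a) Known reductions encode a hard instance in an intricate pattern of missing entries, whereas a collective matrix has a fixed number of blocks. (b) Generic methods take time exponential in the rank, and the rank is large when sources carry many private or partly shared factors.

We show that the answer is given by the representation theory of partially ordered sets. Our contributions are as follows.

(i) In Sec. 2 and 3 we describe the availability of sources by a poset, and rewrite rank minimization as a problem about subspaces.

(ii) We classify all finite posets by the complexity of exact completion (Theorem 1). In particular, three missing rectangles can always be filled optimally in randomized polynomial time, while four are NP-hard (Corollary 2).

(iii) We prove hardness of approximation for every wild poset, and give an approximation scheme for the four borderline dropout designs. This completes the classification of dropout designs (Corollary 1).

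Exact solutions were known for block triangular and banded patterns [4, 5], and an extension to chordal bipartite patterns was conjectured in [6]. Three sources can already create a chordless six-cycle, which lies outside these classes. For block cycles, Cohen and Pereira [7] and Grossmann and Woerdeman [8] obtain bounds and special cases from canonical forms. Yao and Jafar [9] use the decomposition of three subspaces in a related broadcast problem. These works are the closest precursors of our algorithm. Statistical methods for blockwise missing data align overlaps of full rank [10], which we do not assume. The hardness results of Peeters [11] and Shitov [12] use an unbounded number of entity types.

Our reductions use King's stability [13] and a dimension count in the style of Schofield [14]. Stable families for the posets we need also appear in [15]. The ∃ℝ-hardness parallels the universality of quiver Grassmannians [16]. The hardness of approximation combines the dimension expanders of Lubotzky and Zelmanov [17] with the scaling method of Barthe [18]. The approximation scheme rests on Elek's notion of amenable representation type [19] and a theorem of Eckert [20].

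## 2 Collective-Matrix Structure

### 2.1 Basic Notations

Vector spaces are real and finite dimensional, and $[n]=\{1,\dots,n\}$. On the subspaces of a given space we use the metric
$$\operatorname{dist}(W,W')=\dim(W+W')-\dim(W\cap W').$$
Constants in $O(\cdot)$ may depend on the fixed poset $S$ introduced below.

### 2.2 Collective-Matrix Representation

A collective matrix has one view for each edge of an entity-relationship graph, whose nodes are entity types. As in [2], the graph is bipartite. We call the types on one side *sources*, and let $I$ be the set of all entities on the other side, which we call *rows*.

For a source $s$, let $I_s\subseteq I$ consist of the rows whose type is adjacent to $s$. Stacking the views of $s$ gives a matrix $M_s$ with row set $I_s$. A source may have no columns. A *completion* is a real matrix $X=[X_s]_s$ with row set $I$ such that $X_s$ agrees with $M_s$ on $I_s$. Joint factorizations of the views are factorizations of completions. Hence the collective-matrix rank $R$ is the least rank of a completion.

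### 2.3 Posets and Their Representations

Write $(p_1,\dots,p_k)$ for the disjoint union of chains with $p_1,\dots,p_k$ elements. Write $(\mathsf N,p)$ for the disjoint union of the zigzag $s_1<s_2>s_3<s_4$ and a chain with $p$ elements. Subposets carry the induced order.

**Definition 1 (Type).** A finite poset has *finite type* if it contains none of the *critical* posets
$$(1,1,1,1),\quad(2,2,2),\quad(1,3,3),\quad(1,2,5),\quad(\mathsf N,4).$$
The first four of these are called *Euclidean*. A poset is *wild* if it contains one of
$$(1,1,1,1,1),\quad(1,1,1,2),\quad(2,2,3),\quad(1,3,4),\quad(1,2,6),\quad(\mathsf N,5).$$
The remaining posets are *tame*. The two lists are due to Kleiner and Nazarova; see [21, 22].

**Definition 2 ($S$-space).** An *$S$-space* is a vector space $T$ with subspaces $T_s$, $s\in S$, such that $T_s\subseteq T_t$ whenever $s\le t$. A *morphism* $T\to T'$ is a linear map taking each $T_s$ into $T'_s$. Direct sums are formed componentwise.

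## 3 Minimum Rank Collective-Matrix Completion

### 3.1 Assumptions

**Assumption 1 (Hierarchy).** The sources form a fixed poset $S$, and $s\le t$ implies $I_s\subseteq I_t$.

Any pattern of availability that respects these implications is allowed, so there are at most $2^{|S|}$ row types. An antichain describes unrelated sources. A chain describes the waves of one modality under dropout. Every bipartite entity-relationship graph satisfies the assumption, with sources ordered by inclusion of neighborhoods after merging those with equal neighborhoods.

**Assumption 2 (Exact views).** The matrices $M_s$ are given and rational.

If they are only sampled at random and are incoherent, standard matrix completion can recover them first. We assume nothing about genericity, conditioning, or the ranks of overlaps.

### 3.2 Kernel Formulation

Let $C_s\subseteq\mathbb R^I$ be the space of vectors supported on $I_s$, and let $K_s\subseteq C_s$ be the left kernel of $M_s$. A subspace $W\subseteq\mathbb R^I$ is *admissible* if
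$$W\cap C_s\subseteq K_s\qquad\text{for all }s\in S.$$
Subspaces of admissible spaces are admissible.

**Lemma 1.** *$W$ lies in the left kernel of some completion if and only if it is admissible. Hence $R=|I|-\max\{\dim W: W\text{ admissible}\}$.**Proof.* A column of $M_s$ is a linear functional on $C_s$. It extends to a functional on $\mathbb R^I$ that vanishes on $W$ exactly when it vanishes on $W\cap C_s$. The columns can be extended independently. ∎

## 4 Main Results

### 4.1 Classification

**Theorem 1.** *Fix a finite poset $S$.*

*(i) If $S$ has finite type, a randomized polynomial time algorithm returns, with high probability, a rational completion of rank $R$ and the set of missing entries on which all real completions of rank $R$ agree.*

*(ii) If $S$ does not have finite type, computing $R$ is NP-hard. Unless NP = RP, no randomized polynomial time algorithm finds a minimum rank completion, even under the promise that it is unique.*

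*(iii) If $S$ is wild, deciding whether $R\le r$ is ∃ℝ-complete. There is also an absolute constant $\varepsilon_0>0$ such that approximating $R$ within a factor $1+\varepsilon_0$ is NP-hard.*

*(iv) If $S$ is Euclidean, then for each fixed $\varepsilon>0$ a randomized polynomial time algorithm returns, with high probability, a completion of rank at most $(1+\varepsilon)R$ with real algebraic entries.*

**Corollary 1 (Dropout designs).** *For $S=(p_1,\dots,p_k)$, put $\chi=\sum_j p_j/(p_j+1)$.*

| | Exact minimum rank | Approximation |
|---|---|---|
| $\chi<2$ | randomized polynomial time | not needed |
| $\chi=2$ | NP-hard | within $1+\varepsilon$ for every $\varepsilon>0$ |
| $\chi>2$ | ∃ℝ-complete | NP-hard within $1+\varepsilon_0$ |

*Proof.* The solutions of $\chi=2$ are the four Euclidean posets. Passing to a subposet cannot increase $\chi$, so $\chi<2$ implies finite type. Suppose $\chi>2$. If $k\ge4$, then $S$ contains $(1,1,1,1,1)$ or $(1,1,1,2)$. Otherwise $k=3$, and $S$ contains $(2,2,3)$, $(1,3,4)$ or $(1,2,6)$. ∎

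**Corollary 2 (Small patterns).** *Minimum rank completion takes randomized polynomial time when the missing entries form a union of three rectangles, and on every bipartite entity-relationship graph with at most seven types. It is NP-hard with four missing diagonal blocks, whose graph is the cube on eight types.*

*Proof.* Group the columns by the rectangles they meet. These groups obey the Boolean lattice on three elements. A critical poset has a disconnected comparability graph, so inside this lattice it would avoid the top and the bottom. The other six elements have width three and a connected comparability graph, so they contain no critical poset.

A bipartite graph with at most seven types has at most three on one side, which we take as the sources. The instances of Sec. 5.3 for $S=(1,1,1,1)$ are on the cube. ∎

### 4.2 Algorithm

Let $S$ have finite type. By Kleiner's theorem (Fact 1 in Appendix A), every $S$-space is a direct sum of copies of finitely many fixed rational ones. Call these direct sums *templates*. Only $|I|^{O(1)}$ templates have dimension at most $|I|$. For a template $T$, define the linear space
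$$\mathcal H(T)=\{\varphi:T\to\mathbb R^I\text{ linear}:\ \varphi(T_s)\subseteq K_s\text{ for all }s\}.$$
Call $\varphi\in\mathcal H(T)$ *regular* if $\varphi$ and all the induced maps $T/T_s\to\mathbb R^I/C_s$ are injective.

> **Algorithm 1.**
> 1. For each template $T$ with $\dim T\le|I|$, compute a rational basis of $\mathcal H(T)$.
> 2. Twice for each $T$, draw a random integer combination $\varphi$ of this basis. If $\varphi$ is regular, record a random completion whose left kernel contains $\varphi(T)$.
> 3. Return a recorded completion of least rank, and the entries on which all recorded completions of that rank agree.

### 4.3 Discussion and Directions for Future Work

The boundary of tractability is narrow. Three modalities with $1$, $2$ and $4$ waves can be completed exactly. A fifth wave in the last modality makes the problem NP-hard, and a sixth makes it hard to approximate.

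The theorem classifies posets, with all compatible row types allowed. A particular graph that omits some row types can be easier than its poset, as banded patterns show. Classifying individual graphs remains open.

For tame posets other than the Euclidean ones, we prove NP-hardness but do not settle approximability. Elek's conjecture that tame algebras are amenable [19] suggests that part (iv) extends to them. Finally, our algorithms have large exponents and assume noise-free views.

## 5 Proof of Theorem 1

The proof has three main steps. The proofs of Lemmas 2, 3, 5 and 6 are in the appendices.

1. In finite type, cover all admissible spaces by polynomially many linear families (Sec. 5.1).
2. For a critical poset, build instances whose large admissible spaces must be assembled from prescribed, mutually non-isomorphic pieces. Then encode hard problems in the choice of pieces (Sec. 5.2–5.4).
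3. For a Euclidean poset, approximate every admissible space using boundedly many kinds of small pieces (Sec. 5.5).

### 5.1 Correctness of Algorithm 1

If $\varphi$ is regular, then $\varphi(T)\cap C_s=\varphi(T_s)\subseteq K_s$, so $\varphi(T)$ is admissible. Conversely, an admissible $W$ with the subspaces $W\cap C_s$ is an $S$-space. It is isomorphic to a template, and the isomorphism gives a regular $\varphi$ with image $W$.

Regularity is the nonvanishing on $\mathcal H(T)$ of a product of Gram determinants, of degree $O(|I|)$. If some $\varphi$ is regular, then so is a random one with high probability, by the Schwartz–Zippel lemma.

Fix a regular $\varphi$ and a column of source $s$. The column must vanish on $\varphi(T)$, and it does so automatically on $\varphi(T_s)$. A fixed complement of $T_s$ gives a system $Lx=b$ for the missing part $x$ of the column. Here $L$ and $b$ are linear in $\varphi$, and $L$ has full row rank. The general solution is
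$$x=g+L^\top(LL^\top)^{-1}(b-Lg),$$
and Step 2 uses a random integer vector $g$.

Thus each template gives a family of completions whose entries are rational functions of degree $O(|I|)$ in $\varphi$ and the vectors $g$. By Lemma 1, the families with $\dim T=|I|-R$ together consist of exactly the completions of rank $R$.

Suppose an entry varies over these completions. Then it is nonconstant on one family, or takes different constant values on two. In either case the recorded completions disagree on it with high probability, again by Schwartz–Zippel. There are polynomially many events, so random integers with polynomially many bits make the total failure probability exponentially small. This proves (i).

### 5.2 Constructing Hard Instances

An instance on a subposet extends to the whole poset. We close each row's set of sources upward and give the new sources no columns. We may therefore assume that $S$ is critical.

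Put $d=2,3,4,6,5$ for the five critical posets, in the order of Definition 1. Give the weight $d_s=d/(p+1)$ to every element of a component that is a chain with $p$ elements. Give the weights $2,1,1,2$ to the elements $s_1,\dots,s_4$ of the zigzag. With $c_s=\sum_{t\ge s}d_t$, direct computation gives
$$\sum_s d_s=2d,\qquad \sum_s d_sc_s=d^2,\qquad c_s<d.\tag{1}$$
Each critical poset has a component that is a chain with $d-1$ elements. Fix one, and let $s_0$ be its least element, so that $c_{s_0}=d-1$.

For a subspace $W$ of an $S$-space $E$, define
$$h(W)=\sum_s d_s\dim(W\cap E_s)-d\dim W.$$
Fix a map $t:[2d]\to S$ that takes each value $s$ exactly $d_s$ times. A matrix $\xi\in\mathbb R^{2d\times d}$ with rows $\xi_a$ defines an $S$-space $E(\xi)$ on $\mathbb R^d$ by
$$E_s=\bigcap_{t(a)\ge s}\ker\xi_a .$$
Call it *stable* if each $E_s$ has codimension $c_s$, and $h(W)<0$ for every proper nonzero subspace $W$. In that case $h(E)=0$ by (1), and $E_{s_0}$ is a line. Write $\bar\xi$ for $\xi$ with its first row replaced by zero.

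**Lemma 2.** *Given $q$, one can compute in time polynomial in $q$ integer matrices $\xi^1,\dots,\xi^q$ such that:*

- *each $E^i=E(\xi^i)$ is stable;*
- *every morphism $E^i\to E^j$ is zero if $i\ne j$, and a scalar if $i=j$;*
- *the square matrix $[\,\bar\xi^i\ \ \xi^j\,]$ is invertible for $i<j$.*

Let $Z=Z_1\oplus\dots\oplus Z_q$ be a sum of vector spaces. A subspace of the form $Y=\bigoplus_iY_i$ with $Y_i\subseteq Z_i$ is called *graded*. Put
$$B=\bigoplus_iE^i\otimes Z_i,\qquad B_s=\bigoplus_iE^i_s\otimes Z_i,\qquad B(Y)=\bigoplus_iE^i\otimes Y_i .$$

**Lemma 3.** *Every subspace $W\subseteq B$ has $h(W)\le0$, and $\operatorname{dist}(W,B(Y))=O(q^2|h(W)|)$ for some graded $Y$.*

Write $\Xi_a=\bigoplus_i\xi^i_a\otimes\mathrm{id}:B\to Z$, so that $B_s=\bigcap_{t(a)\ge s}\ker\Xi_a$. We use two constructions. All maps in them are rational.

**Basic instance.** Choose maps $A_a:Z\to\mathbb R^m$ for $a\in[2d]$ such that $\pi=(A_a\Xi_a)_a$ is injective on $B$. The rows $I$ are the $2dm$ coordinates of $\pi$. The $m$ rows belonging to $a$ lack exactly the sources $s\le t(a)$. Then $C_s$ has codimension $mc_s$ and contains $\pi(B_s)$. Choose $M_s$ with left kernel $K_s=\pi(B_s)$.

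**Extended instance.** Add a source $z$ at the bottom of the chain containing $s_0$. Choose arbitrary maps $A_a:Z\to\mathbb R^m$, $\Phi:Z\to Z'$ and $\Psi:Z'\to\mathbb R^r$. Let $\eta^i$ be a functional on $E^i$ that is nonzero on the line $E^i_{s_0}$. Then $\eta=\bigoplus_i\eta^i\otimes\mathrm{id}$ restricts to an isomorphism $B_{s_0}\to Z$. Put
$$B_z=B_{s_0}\cap\ker(\Phi\eta),\qquad \pi=\big((A_a\Xi_a)_a,\ \Psi\Phi\eta,\ \mathrm{id}_B\big).$$
The rows are again the coordinates of $\pi$. Those belonging to $a$ lack the sources $s\le t(a)$, those of $\Psi\Phi\eta$ lack only $z$, and those of $\mathrm{id}_B$ lack nothing. Take $K_s=\pi(B_s)$ for every source, including $z$.

**Lemma 4.** *The following hold for both instances, with the clauses on $\Phi$ and $\Psi$ omitted for the basic one.*

*(a) Let $Y$ be graded of dimension $m$. If every $A_a$ is injective on $Y$ and $\Psi$ is injective on $\Phi(Y)$, then $\pi(B(Y))$ is admissible of dimension $dm$.*

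*(b) Let $\widetilde W$ be admissible of dimension $dm-k$, where $k\ge0$. Then there is a graded $Y$ for which*
$$|\dim Y-m|,\qquad\dim(Y\cap\ker A_a),\qquad\dim(\Phi(Y)\cap\ker\Psi)$$
*are all $O(q^2k)$. If $k=0$, then $\widetilde W=\pi(B(Y))$.*

*Proof.* (a) Let $x\in B(Y)$ and $\pi(x)\in C_s$, with $s\in S$. For $t(a)\ge s$ we have $\Xi_ax\in Y\cap\ker A_a=0$. Hence $x\in B_s$. If $\pi(x)\in C_z$, the same argument gives $x\in B_{s_0}$. Also $\Phi\eta x\in\Phi(Y)\cap\ker\Psi=0$, so $x\in B_z$.

(b) Let $W=\pi^{-1}(\widetilde W)$. For $s\in S$, admissibility gives
$$\dim(W\cap B_s)\ge\dim(\widetilde W\cap C_s)\ge m(d-c_s)-k .$$
By (1) and Lemma 3,
$$0\ge h(W)\ge md^2-2dk-d\dim W .$$
Since $\dim W\le dm-k$, we obtain $\dim W\ge dm-2k$ and $h(W)\ge-dk$. Lemma 3 now gives a graded $Y$ with $\Delta:=\operatorname{dist}(W,B(Y))=O(q^2k)$. This proves the bound on $\dim Y$ and the last assertion.

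Admissibility also gives $W\cap\pi^{-1}(C_s)\subseteq B_s$ for every source $s$. So a subspace of $B(Y)\cap\pi^{-1}(C_s)$ that meets $B_s$ trivially also meets $W$ trivially, and has dimension at most $\Delta$. We apply this twice.

Fix $a$ and put $s=t(a)$. By stability, the functionals $\xi^i_b$ with $t(b)\ge s$ are independent. Choose $x^i\in E^i$ on which $\xi^i_a$ equals $1$ and the others vanish. The map $(y_i)\mapsto\sum_i x^i\otimes y_i$ embeds $Y\cap\ker A_a$ as a subspace of the above kind.

For $s=z$, take a subspace of $Y$ that $\Phi$ maps isomorphically onto $\Phi(Y)\cap\ker\Psi$. Its preimage under $\eta|_{B_{s_0}}$ is again of the above kind. ∎

### 5.3 NP-Hardness

Let $H_1,H_2,H_3$ be integer $\nu\times n$ matrices. A *common basis* is a set of $\nu$ columns that is independent in all three. We may assume that each matrix has rank $\nu$, since otherwise there is none.

Common bases encode the Hamiltonian paths from $u$ to $v$ in a digraph on $\nu+1$ vertices. Take the tail incidence matrix without row $v$, the head incidence matrix without row $u$, and the signed incidence matrix without one row.

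Use the basic instance with $q=2n$, $Z_i=\mathbb R$ and $m=2n-\nu$. Let $\ker A_1$ be the row space of $[H_1\ \ 0]$. For $a\ge2$, let $\ker A_a$ be the row space of $[H_\kappa\ \ H_\kappa]$, where $\kappa=\min(a-1,3)$. All three values of $\kappa$ occur because $2d\ge4$.

We check that $\pi$ is injective. If $\pi(x)=0$, then for every $i\le n$,
$$\xi_1^{n+i}x_{n+i}=0,\qquad \xi^i_ax_i=\xi_a^{n+i}x_{n+i}\quad(a\ge2).$$
The invertibility of $[\,\bar\xi^i\ \ \xi^{n+i}\,]$ gives $x_i=x_{n+i}=0$.

A graded subspace of dimension $m$ is a coordinate subspace omitting $\nu$ coordinates. The map $A_a$ is injective on it exactly when the omitted columns of the matrix defining $\ker A_a$ are independent. All these conditions hold exactly when the omitted coordinates lie in $[n]$ and form a common basis. By Lemma 4, admissible spaces of dimension $dm$ correspond bijectively to common bases.

There are finitely many such spaces, so no admissible space has larger dimension. Each of them meets $C_s$ in dimension $m(d-c_s)$, and hence spans $\mathbb R^I$ together with $C_s$. It therefore determines a single completion.

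Since $|I|=2dm$, completions of rank at most $dm$ correspond bijectively to Hamiltonian paths, and the path can be read from the left kernel. Part (ii) follows from Fact 4(a).

### 5.4 Wild Posets

Adding $z$ turns the five critical posets into the last five wild posets of Definition 1. Every instance on $(1,1,1,2)$ is also an instance on $(1,1,1,1,1)$. It thus suffices to prove hardness for extended instances.

**∃ℝ-completeness.** Membership follows by quantifying over the two factors of a completion. For hardness, take an arbitrary partial matrix with $q$ rows and a target rank $r$, as in Fact 4(b). Prepend $r$ wholly unknown columns.

Let $Z_i=\mathbb R\oplus\mathbb R^{u_i}$, where $u_i$ is the number of unknown entries in row $i$. Put $m=q$, and let every $A_a$ read the first coordinate of each $Z_i$. Let $\Phi$ be the linear map sending $(1,y)\in Z_i$ to row $i$ with $y$ filled in. Let $\Psi$ read the first $r$ columns.

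The graded $Y$ of dimension $q$ on which $A_a$ is injective are those with $Y_i=\operatorname{span}\{(1,y_i)\}$. For such a $Y$, the space $\Phi(Y)$ is the row space of the filled matrix. The map $\Psi$ is injective on it exactly when the first $r$ columns span all the columns. This can be arranged exactly when the original matrix has a completion of rank at most $r$. By Lemmas 1 and 4, that is equivalent to $R\le|I|-dm$.

**Hardness of approximation.** The error in Lemma 4 grows with $q$, so we now keep $q$ constant. The discrete choices are enforced by a constant number of operators. For $V=\mathbb R^n\otimes\mathbb R^D$ and $Q\subseteq[n]$, write $V_Q=\mathbb R^Q\otimes\mathbb R^D$.

**Lemma 5.** *There are absolute constants $\ell$ and $C$ with the following property. Given $n$, one can compute in time polynomial in $n$ an integer $D$ and signed permutation matrices $g_1=\mathrm{id},g_2,\dots,g_\ell$ on $V$ that preserve every $V_Q$, such that every subspace $Y\subseteq V$ satisfies*
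$$\min_Q\operatorname{dist}(Y,V_Q)\le C\sum_j\operatorname{dist}(Y,g_jY).$$

Take an instance of three-dimensional matching from Fact 4(c), with $\nu$ elements per side and $n=O(\nu)$ triples. Let $H_1,H_2,H_3$ be its $\nu\times n$ incidence matrices. Put $\mu=\nu D$, $q=\ell+2$, $Z_i=V$ and $m=q\mu$. Let $A_a$ apply $H_{\min(a,3)}\otimes\mathrm{id}$ to each of the $q$ summands. Define
$$\Phi(y_1,\dots,y_{\ell+2})=\Big(y_{\ell+1}-\sum_{j\le\ell}y_j,\ \ y_{\ell+2}-\sum_{j\le\ell}g_jy_j\Big),$$
and let $\Psi$ apply $H_1\otimes\mathrm{id}$ to both components. Then $R_0:=|I|-dm=O(\mu)$.

If $Q$ is a perfect matching, take $Y_i=V_Q$ for all $i$. Then $\Phi(Y)=V_Q\oplus V_Q$, and Lemma 4(a) gives $R\le R_0$.

Conversely, suppose $R\le R_0+k$ with $0\le k\le dm$, and take $Y$ from Lemma 4(b). The bound on $Y\cap\ker A_1$ gives $\dim Y_i\le\mu+O(k)$ for each $i$. The bound on $\dim Y$ then gives $|\dim Y_i-\mu|=O(k)$.

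The bound for $\Psi$ gives $\dim\Phi(Y)\le2\mu+O(k)$. Since $\Phi(Y)$ contains $Y_{\ell+1}\oplus Y_{\ell+2}$, for each $j\le\ell$ the map
$$Y_j\to V/Y_{\ell+1}\oplus V/Y_{\ell+2},\qquad y\mapsto(y,g_jy),$$
has rank $O(k)$. Consequently $\operatorname{dist}(Y_j,Y_{\ell+1})$ and $\operatorname{dist}(g_jY_j,Y_{\ell+2})$ are $O(k)$. As $g_1=\mathrm{id}$, the triangle inequality gives $\operatorname{dist}(Y_1,g_jY_1)=O(k)$.

By Lemma 5, $\operatorname{dist}(Y_1,V_Q)=O(k)$ for some $Q$. Thus $|Q|\ge\nu-O(k/D)$, and each $H_\kappa$ has nullity $O(k/D)$ on $\mathbb R^Q$. That nullity is the number of triples that must be deleted from $Q$ to make their $\kappa$-th coordinates distinct. So there is a matching of size $\nu(1-O(k/\mu))$.

Since $R_0=O(\mu)$, the inequality $R\le(1+\varepsilon_0)R_0$ implies a matching of size $(1-O(\varepsilon_0))\nu$. For small enough $\varepsilon_0$, Fact 4(c) proves (iii).

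### 5.5 An Approximation Scheme

**Lemma 6.** *Let $S$ be Euclidean and $\delta>0$. There is an $L$ such that every $S$-space $W$ admits an injective morphism $T\to W$ with the following properties:*

- *$T$ is a direct sum of copies of at most $L$ different $S$-spaces, each of dimension at most $L$;*
- *$\dim W-\dim T$ and every $\dim W_s-\dim T_s$ are at most $\delta\dim W$.*

First keep, within each row type, a maximal set of rows whose known parts are linearly independent. The other rows can be restored afterwards by the same linear combinations, without increasing the rank. We may thus assume $|I|\le2^{|S|}R$.

Define $\mathcal H(T)$ as before for any $S$-space $T$. Call $\varphi\in\mathcal H(T)$ *nearly regular* if it is injective and
$$\dim\varphi^{-1}(C_s)\le\dim T_s+\delta|I|\qquad\text{for all }s.$$
Lemma 6, applied to a largest admissible space, gives a nearly regular $\varphi$ with $\dim T\ge|I|-R-\delta|I|$.

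Given any nearly regular $\varphi$, choose for each $s$ a subspace of $T$ of codimension at most $\delta|I|$ that meets $\varphi^{-1}(C_s)$ exactly in $T_s$. The image of their intersection is admissible. So a nearly regular map with the above dimension yields a completion of rank at most $R+(|S|+1)\delta|I|$. This is at most $(1+\varepsilon)R$ for a small constant $\delta$.

It remains to find such a map. Enumerate the dimensions of the at most $L$ pieces and of their subspaces, together with their multiplicities. There are polynomially many choices. Bases of these subspaces are described by a vector $\tau$ of boundedly many real parameters, and $\mathcal H(T)=\ker G(\tau)$ for a matrix $G$ that is linear in $\tau$.

Enumerate also the nullity $e$ of $G$, and write $\det(x\,\mathrm{id}-G^\top G)=x^ep(x)$. Then $p(G^\top G)$ is a nonzero multiple of the orthogonal projection onto $\ker G$. Draw a random integer vector $g$ and put $\varphi(\tau)=p(G^\top G)g$. At the particular $\tau$ supplied by Lemma 6, this map is nearly regular with high probability, by Schwartz–Zippel.

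The entries of $\varphi(\tau)$ are polynomials in $\tau$ of polynomial degree and size. Each rank condition we need, on the pieces, on $G$ and on $\varphi(\tau)$, is expressed by coefficients of the characteristic polynomial of a Gram matrix. Fact 5 therefore finds a feasible $\tau$ in polynomial time whenever one exists. Keeping the largest feasible $\dim T$ proves (iv). ∎

## Appendix A. Results Used

**Fact 1** [21; 22, Ch. 10]. If $S$ has finite type, there are finitely many $S$-spaces, with subspaces spanned by rational vectors, such that every real $S$-space is isomorphic to a direct sum of copies of them.

**Fact 2.** For Euclidean $S$, the $S$-spaces are the representations with injective maps of a quiver of type $\widetilde D_4$, $\widetilde E_6$, $\widetilde E_7$ or $\widetilde E_8$. The following hold.

(a) [20] For each $\delta>0$ there is an $L$ such that every representation has a subrepresentation, of at least $1-\delta$ times its total dimension, that is a direct sum of representations of total dimension at most $L$.

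(b) [23] There are $\mathbb R[x]$-submodules $F_s\subseteq F=\mathbb R[x]^d$, nested according to $S$, with the following property. In each dimension, all but finitely many isomorphism classes of indecomposable $S$-spaces have the form $F(U)$ for a finite dimensional $\mathbb R[x]$-module $U$. Here $F(U)$ is $F\otimes_{\mathbb R[x]}U$, with the images of $F_s\otimes_{\mathbb R[x]} U$ as its subspaces.

**Fact 3** [24]. The group $\mathrm{SL}_3(\mathbb Z)\ltimes\mathbb Z^3$ has property (T). Thus, for a fixed finite generating set, there is a $C$ such that in every orthogonal representation each vector $v$ lies within $C\max_\gamma\|\gamma v-v\|$ of the invariant subspace. The maximum is over the generators.

**Fact 4.**

(a) [25] SAT reduces parsimoniously to directed Hamiltonian path with given endpoints. A randomized polynomial time algorithm that solves the instances having exactly one solution would imply NP = RP.

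(b) [12] Deciding whether a partial rational matrix has a real completion of rank at most $r$ is ∃ℝ-complete, already for $r=3$.

(c) [26] For some $\gamma>0$, it is NP-hard to distinguish bounded-occurrence instances of three-dimensional matching, with $\nu$ elements per side, that have a perfect matching from those with no matching of size $(1-\gamma)\nu$.

**Fact 5** [27]. For a fixed number of variables, the feasibility over $\mathbb R$ of a system of rational polynomial equations and inequalities can be decided in time polynomial in their number, degrees and bit sizes. A real algebraic solution can be found within the same time.

## Appendix B. Proof of Lemma 2

**Configurations of subspaces.** Let $0<w<d$. Consider families $(F_s)$ of subspaces of $\mathbb R^w$, with prescribed dimensions, such that $F_t\subseteq F_s$ for $s\le t$. We claim that they form a manifold of dimension less than $w^2$.

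A chain with $p$ elements contributes a flag manifold. If its successive quotients have dimensions $x_0,\dots,x_p$, its dimension is
$$\tfrac12\Big(w^2-\sum_jx_j^2\Big)\le\frac{p}{2(p+1)}\,w^2 .$$
The inequality is strict unless $p+1$ divides $w$.

For the zigzag, choose first $F_{s_3}$ of dimension $u$, then $F_{s_2}$ of dimension $v$, then $F_{s_4}$ and $F_{s_1}$. The contribution is at most
$$u(w-u)+v(u-v)+\tfrac14u^2+\tfrac14(w-v)^2\le\tfrac35w^2,$$
because this concave quadratic is maximized at $(u,v)=(4w/5,w/5)$.

For each critical poset these bounds add up to $w^2$. The bound for the chain with $d-1$ elements is strict, which proves the claim.

**Generic matrices are stable.** Since $c_s<d$, the codimension condition holds for generic $\xi$. Suppose that $W$ has dimension $0<w<d$ and $h(W)\ge0$. Let $F_s\subseteq W^*$ be spanned by the $\xi_a|_W$ with $t(a)\ge s$. Then $w-\dim F_s=\dim(W\cap E_s)$.

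For fixed dimensions, the pairs $(W,(F_s))$ depend on fewer than $w(d-w)+w^2=dw$ parameters. For each pair, the requirements $\xi_a|_W\in F_{t(a)}$ impose
$$\sum_sd_s(w-\dim F_s)\ge dw$$
independent linear conditions on $\xi$. So the unstable $\xi$ form a semialgebraic set of positive codimension.

**Generic pairs are non-isomorphic.** Fix a stable $\xi$. If $E(\xi')\cong E(\xi)$, then for some $g\in\mathrm{PGL}_d$ each $\xi'_a$ vanishes on $gE_{t(a)}$. By (1), such $\xi'$ depend on at most
$$d^2-1+\sum_sd_sc_s=2d^2-1$$
parameters, out of $2d^2$.

**Construction.** The exceptional sets above are semialgebraic over $\mathbb Q$ and have empty interior. The polynomial $\det[\,\bar\xi\ \ \xi'\,]$ is not identically zero. Hence there is a fixed nonzero integer polynomial $P(\xi,\xi')$ whose nonvanishing implies that both spaces are stable, that they are non-isomorphic, and that this determinant is nonzero.

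Take an integer pair with $P\ne0$, and parametrize the line through its two matrices as $\xi(\lambda)$. Then $p(\lambda,\lambda')=P(\xi(\lambda),\xi(\lambda'))$ is a fixed nonzero polynomial. Choose $\lambda_j$ to be the least positive integer such that $p(\lambda_j,\cdot)\not\equiv0$ and $p(\lambda_i,\lambda_j)\neq0$ for all $i<j$. Only $O(j)$ values are excluded. Put $\xi^j=\xi(\lambda_j)$.

**Morphisms.** For a morphism $f:E^i\to E^j$, rank–nullity on each $E^i_s$ gives
$$0=h(E^i)\le h(\ker f)+h(\operatorname{im}f).$$
If $f\neq0$, stability forces $\ker f=0$. Corresponding subspaces have equal dimensions, so $f$ is an isomorphism and $i=j$. An endomorphism $f$ acts on the line $E^i_{s_0}$ by a scalar $\lambda$. The morphism $f-\lambda\,\mathrm{id}$ then has a nonzero kernel, so it is zero. ∎

## Appendix C. Proof of Lemma 3

Choose bases of the $Z_i$, and so write $B$ as an ordered direct sum of copies of the $E^i$. Let $W_j$ be the projection, to the $j$-th summand, of the intersection of $W$ with the first $j$ summands. Then
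$$\dim W=\sum_j\dim W_j,\qquad\dim(W\cap B_s)\le\sum_j\dim(W_j\cap B_s).$$
Hence $h(W)\le\sum_jh(W_j)\le0$. Put $k=-h(W)$. By stability, at most $k$ of the $W_j$ are proper and nonzero.

Let $B'$ be the sum of the summands for which $W_j$ is the whole summand, and let $B''$ be the sum of the others. By triangularity, $W$ projects onto $B'$. Also $\dim W\le\dim B'+dk$. So $W$ contains, with codimension at most $dk$, the graph $\Gamma$ of a linear map $f:B'\to B''$.

Removing one dimension lowers $h$ by at most $d$, so $h(\Gamma)\ge-(1+d^2)k$. Let $\partial_sf:B'_s\to B''/B''_s$ be the map induced by $f$. Since $h(B')=0$,
$$h(\Gamma)=-\sum_sd_s\operatorname{rank}\partial_sf .$$
Every $\partial_sf$ therefore has rank $O(k)$.

Write $B'=\bigoplus_i E^i\otimes Z'_i$ and $B''=\bigoplus_j E^j\otimes Z''_j$. The component $f_{ij}$ of $f$ lies in $\operatorname{Hom}_{\mathbb R}(E^i,E^j)\otimes\operatorname{Hom}_{\mathbb R}(Z'_i,Z''_j)$. The operator $(\partial_s)_s$ acts on it as $\partial\otimes\mathrm{id}$, where
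$$\partial:\operatorname{Hom}_{\mathbb R}(E^i,E^j)\to\bigoplus_s\operatorname{Hom}_{\mathbb R}(E^i_s,E^j/E^j_s).$$
Choose a linear map $\sigma$ with $\partial\sigma\partial=\partial$. Then $f^0_{ij}=f_{ij}-(\sigma\partial\otimes\mathrm{id})f_{ij}$ is a morphism.

The correction $f_{ij}-f^0_{ij}$ has $d^2$ blocks in $\operatorname{Hom}_{\mathbb R}(Z'_i,Z''_j)$. Each is a linear combination of at most $|S|d^2$ blocks of the maps $\partial_sf$. So the correction has rank $O(k)$, and $\operatorname{rank}(f-f^0)=O(q^2k)$.

By Lemma 2, $f^0=\bigoplus_i\mathrm{id}\otimes\phi_i$ for linear maps $\phi_i:Z'_i\to Z''_i$. Its graph is $B(Y)$, where $Y_i$ is the graph of $\phi_i$. Finally,
$$\operatorname{dist}(W,B(Y))\le dk+2\operatorname{rank}(f-f^0)=O(q^2k).\qquad∎$$

## Appendix D. Proof of Lemma 5

**The operators.** Choose a prime $p\ge\max(n,3)$ with $p=O(n)$, and put $D=p^3$. Index the coordinates of $V$ by $(i,x)\in[n]\times\mathbb F_p^3$. Take the identity, the permutations $(i,x)\mapsto(i,\gamma x)$ for the generators $\gamma$ of Fact 3, and one diagonal matrix $\sigma$. The entry of $\sigma$ at $(i,x)$ is $+1$ if the least nonnegative residue of $x_1+ix_2$ is below $p/2$, and $-1$ otherwise. All these operators preserve every $V_Q$.

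**A bound in Frobenius norm.** Let $P$ be the orthogonal projection onto $Y$, and put $k=\sum_j\operatorname{dist}(Y,g_jY)$. For an orthogonal $g$,
$$\|gPg^\top-P\|_F^2\le2\dim Y-2\dim(Y\cap gY)=\operatorname{dist}(Y,gY).$$
Let $P_0$ be the average of $P$ under conjugation by the finite permutation group that the $\gamma$ generate. Fact 3 gives $\|P-P_0\|_F^2=O(k)$. It follows that $\|\sigma P_0\sigma-P_0\|_F^2=O(k)$.

The action on $\mathbb F_p^3$ is doubly transitive. So each $D\times D$ block $(i,j)$ of $P_0$ has a constant diagonal and a constant off-diagonal. Conjugation by $\sigma$ negates at least a third of the entries in each such class, except for the diagonals of the blocks $(i,i)$. Indeed, the signs of two independent uniform residues differ with probability $(p^2-1)/2p^2\ge4/9$. This applies to $(i,x)$ and $(j,x)$ when $i\ne j$. It also applies to $(i,x)$ and $(j,y)$ for independent $x,y$, and excluding $x=y$ costs at most $1/27$.

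Put $\rho_i=\operatorname{tr}(P_{ii})/D\in[0,1]$ and $P_1=\bigoplus_i\rho_i\,\mathrm{id}$. We have shown that $\|P_0-P_1\|_F^2=O(k)$. Since $P^2=P$,
$$D\sum_i\rho_i(1-\rho_i)=\|P-P_1\|_F^2\le C_1k\tag{2}$$
for an absolute constant $C_1$.

**Scaling.** Closeness in Frobenius norm does not by itself bound $\operatorname{dist}$, so we apply (2) to all rescalings of $Y$. The matrix $\Lambda=\bigoplus_ie^{u_i}\mathrm{id}$ commutes with every $g_j$. Hence (2) holds for $\Lambda^{1/2}Y$ with the same $k$.

Let the columns of $U$ be a basis of $Y$. For a set $J$ of $\dim Y$ coordinates, let $b_i(J)$ count those in block $i$. By the Cauchy–Binet formula,
$$f(u):=\log\det(U^\top\Lambda U)=\log\sum_J\det(U_J)^2e^{\langle u,b(J)\rangle}.$$
Differentiating the first expression gives $\nabla f(u)=D\rho(\Lambda^{1/2}Y)$. The second expression is the log-partition function of a finite exponential family. Its gradients fill the relative interior of
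$$\mathcal P=\operatorname{conv}\{b(J):\det U_J\ne0\}.$$
By continuity, $D\sum_i\rho_i(1-\rho_i)\le C_1k$ for every $\rho\in\mathcal P/D$.

**Rounding.** Fix $\rho\in\mathcal P/D$ and let $Q=\{i:\rho_i>1/2\}$. Since $D\sum_i\rho_i=\dim Y$, we have $\big|\dim Y-D|Q|\big|\le2C_1k$.

Take any $\rho'\in\mathcal P/D$, and let $\bar\rho$ be the midpoint of $\rho$ and $\rho'$. For $i\notin Q$ we have $\bar\rho_i\le3/4$, so
$$\rho'_i\le2\bar\rho_i\le8\bar\rho_i(1-\bar\rho_i).$$
Thus $D\sum_{i\notin Q}\rho'_i\le8C_1k$.

Choose $\rho'=b(J)/D$, where $J$ extends a maximal independent set of rows of $U$ outside the blocks in $Q$. The left side then equals $\dim Y-\dim(Y\cap V_Q)$. Therefore $\operatorname{dist}(Y,V_Q)\le18C_1k$. ∎

## Appendix E. Proof of Lemma 6

By Fact 2(a), at an arbitrarily small relative loss in all dimensions, we may replace $W$ by a direct sum of indecomposable $S$-spaces of bounded dimension. By Fact 2(b), those not of the form $F(U)$ belong to boundedly many isomorphism classes. We keep them.

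The other summands add up to a single $F(U)$. Write $U=\bigoplus_j\mathbb R[x]/(f_j)$ with monic invariant factors $f_1\mid f_2\mid\cdots$, and fix a large integer $b$. Because the $f_j$ form a divisibility chain, at most $b^2$ distinct ones have degree below $b^2$. The corresponding summands have dimension below $db^2$, and we keep them too.

It remains to treat $F(U')$ for $U'=\mathbb R[x]/(f)$ with $e=\deg f\ge b^2$. Let $T^0\subseteq F$ consist of the vectors of degree less than $b$, and put $T^0_s=T^0\cap F_s$. This $S$-space has dimension $db$ and does not depend on $f$.

Each $F_s$ is free of some rank $r_s\le d$, with a basis of degree at most a constant $c$. Therefore
$$\dim T^0_s\ge r_s(b-c),\qquad\dim F(U')_s\le r_se .$$
The maps $v\mapsto x^{jb}v \bmod f$, for $0\le j<\lfloor e/b\rfloor$, use disjoint ranges of degrees below $e$. They combine into an injective morphism
$$(T^0)^{\oplus\lfloor e/b\rfloor}\to F(U').$$
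The loss in dimension, in the whole space and in each subspace, is at most $de(c+1)/b$, while $\dim F(U')=de$. Taking $b$ large and summing over the invariant factors proves the lemma. ∎
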